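# Which sets of causal structures with latent variables can survive a single interventional data set

Claude

*Autonomous unpublished manuscript*

## Abstract

If every visible variable of a system is probed as thoroughly as possible, which sets of causal structures can survive the experiment? It is known that one structure can explain all the interventional data of another exactly when its marginalized DAG (mDAG) contains that of the other. A given data set, however, may have several incomparable minimal explanations, and the survival of two structures may force the survival of a third that contains neither. We show that one operation, which grafts part of one structure into another, generates all such implications. Moreover, for every nonempty family of mDAGs there is one finite data set that refutes everything the family does not imply. This characterizes the possible sets of survivors. When all pairs of variables are confounded, any antichain of mDAGs with a common directed structure is the set of minimal explanations of some data, and no fine-tuning is needed. Finally, deciding whether several mDAGs imply another is NP-complete.

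## 1 Introduction

An experiment teaches us about causal structure by eliminating the structures that cannot reproduce its statistics. Ansanelli, Wolfe and Spekkens [1] studied this for the Observe&Do probing scheme, in which the natural value of each visible variable is recorded and then overwritten. They proved that one causal structure realizes all the data of another if and only if its mDAG [2] has all the directed edges and faces of the other's.

That theorem compares two structures across all data sets. An experimenter has one data set and compares it against all structures. Take a trial with a treatment $a$ and two later binary symptoms $b$ and $c$. Suppose each symptom is a fair coin whichever treatment is imposed, but the symptoms always agree under the placebo and always disagree under the drug. A confounder of $b$ and $c$ explains this when combined with $a\to b$, or when combined with $a\to c$, but not by itself. The experiment establishes a disjunction without establishing either alternative. (This example is familiar as jamming [3].)

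We call the set of mDAGs that realize a data set its *verdict*, and we ask which verdicts are possible. Equivalently, if each of several mDAGs realizes the data, which other mDAGs must do so?

Theorem 1 gives the answer for any number of visible variables, with finite but unrestricted cardinalities. We define a *graft* of one structure into another, and show that grafting and structural dominance generate every valid implication. Theorem 2 shows how little this constrains higher-order confounding: the number of minimal explanations can be doubly exponential in the number of variables, on an open set of data. Theorem 3 shows that implication, which is an inclusion check when there is one premise, is NP-complete in general.

The possibility of several minimal explanations is built into Pearl's definition of inferred causation [4, Section 2.3], and it is noted for passive observation in Ref. [5]. Ref. [6] exhibits a related ambiguity, namely nonlocal correlations that can be attributed to any bipartition of the parties. The closest general result that we know is due to Geiger, Paz and Pearl [7], who axiomatized implication among marginal independence statements. These correspond to mDAGs with no directed edges and two facets. Our theorem contains that implication problem and the one-premise problem of Ref. [1], and it accounts for all inequality constraints. The extension of Ref. [1] to selection bias [8] again compares structures in pairs. It was not evident that any effective criterion should exist: under passive observation, and without a common ordering of the nodes, it is undecidable whether two latent-free DAGs imply a third [9].

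Section 2 fixes the definitions and Section 3 introduces grafts. Section 4 states the characterization, and Section 5 constructs the data set that proves it. Section 6 works through examples, Section 7 treats two special classes of mDAGs, and Section 8 lists open problems.

## 2 Preliminaries

Let $V$ be a temporally ordered set of $n$ visible nodes, each with a finite state space. We write $y=X_{V^\flat}$ for the natural values and $x=X_{V^\sharp}$ for the imposed values. A *data set* is a conditional distribution $P(y|x)$.

Following Ref. [1], we split each node $j$ into an input node $j^\sharp$ and a visible node $j^\flat$.

**Definition 1 (3-mDAG).** A *3-mDAG* $G$ on $V$ consists of a simplicial complex on $V$ and a set $\mathrm{pa}_G(j)\subseteq V$ for each $j\in V$. The complex contains all singletons and is closed under taking subsets. The relation $a\in\mathrm{pa}_G(j)$ stands for an edge $a^\sharp\to j^\flat$. We write $H\succeq G$, and say that $H$ *structurally dominates* $G$, if every edge and every face of $G$ belongs to $H$.

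We identify the *mDAGs* with the 3-mDAGs in which every parent of $j$ precedes $j$. Other 3-mDAGs will occur only as intermediate steps of derivations.

**Definition 2 (Realizability).** $G$ *realizes* $P$ if there are independent finite random variables $\lambda_F$, called *sources*, one for each nonempty face, and functions $f_j$ such that, for every $x$, the outputs
$$y_j=f_j\big(x_{\mathrm{pa}_G(j)},(\lambda_F)_{F\ni j}\big),\qquad j\in V,$$
have joint distribution $P(\cdot|x)$.

The sources on singletons are the error variables, and a source on any face can be absorbed into a facet containing it. For mDAGs, Definition 2 is therefore the Observe&Do realizability of Ref. [1]. By Theorem 1 of that reference, it also covers arbitrary DAGs with latent nodes. Clearly, if $G$ realizes $P$ and $H\succeq G$, then $H$ realizes $P$.

**Definition 3 (Verdict and implication).** The *verdict* of $P$ is the set of mDAGs that realize $P$. A nonempty set $\mathcal F$ of mDAGs *implies* $H$ if, for all finite state spaces, every data set realized by all members of $\mathcal F$ is realized by $H$.

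Two distinct nodes are *adjacent* in $G$ if they form a face. For $U\subseteq V$, the words *connected* and *component* refer to this adjacency restricted to $U$, so directed edges play no part in them. The *boundary* $\partial_GU$ is the set of nodes outside $U$ that are adjacent to a node of $U$. We put $\mathrm{pa}_G(U)=\bigcup_{j\in U}\mathrm{pa}_G(j)$, which may intersect $U$.

We need one combinatorial result. A function $\varphi$ on a Cartesian product is *canonical* if there is a set $\mathrm{dep}(\varphi)$ of coordinates such that $\varphi(s)=\varphi(s')$ exactly when $s$ and $s'$ agree on $\mathrm{dep}(\varphi)$.

**Lemma 1 (Rado [10]).** For all $r,m$ there is an $M$ such that every function on $\{1,\dots,M\}^r$, with any range, is canonical on some subproduct $A_1\times\dots\times A_r$ with all $|A_i|=m$.

Restrictions of canonical functions are canonical. By iteration, for all $r,q$ there is an $M(r,q)$ such that any $q$ functions on a grid of side $M(r,q)$ and dimension at most $r$ are simultaneously canonical on a subproduct of side two. Note also that a tuple of canonical functions is canonical, and its set $\mathrm{dep}$ is the union of theirs.

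## 3 Grafts

Suppose that $G$ and $G'$ explain the same data. We would like to use the mechanism of $G'$ on a set $U$ and that of $G$ elsewhere. This is possible if the nodes that shared sources with $U$ are told enough to adjust to the change.

**Definition 4 (Graft).** Let $G,G'$ be 3-mDAGs, let $\emptyset\ne U\subseteq V$, and put $\partial=\partial_GU$. The *graft* $G[U\leftarrow G']$ has parent sets
$$
\mathrm{pa}(j)=\begin{cases}
\mathrm{pa}_{G'}(j)\cap\mathrm{pa}_G(U), & j\in U,\\
\mathrm{pa}_G(j)\cup\mathrm{pa}_G(U), & j\in\partial,\\
\mathrm{pa}_G(j), & \text{otherwise.}
\end{cases}
$$
Its faces are the faces of $G$ disjoint from $U$, together with all subsets of the sets $F\cup\partial$, where $F\subseteq U$ is a face of $G'$.

We write $\mathrm{cl}(\mathcal F)$ for the smallest set of 3-mDAGs that contains $\mathcal F$ and is closed under grafts.

**Lemma 2.** If $G$ and $G'$ realize $P$, then so does $G[U\leftarrow G']$.

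The proof uses the standard device of resampling a latent variable from a conditional distribution.

*Proof.* Put $A=\mathrm{pa}_G(U)$. In a realization by $G$, let $\lambda_{\rm in}$ collect the sources whose faces meet $U$, and let $\lambda_{\rm out}$ collect the others. Then $y_U=g(x_A,\lambda_{\rm in})$ for some function $g$, and the nodes outside $U\cup\partial$ do not read $\lambda_{\rm in}$. In particular, $P(y_U|x)$ depends only on $x_A$.

In a realization by $G'$, keep the equations for $U$ and freeze the inputs outside $A$ at arbitrary values. This gives a function $g'(x_A,\lambda')$ with the same distribution as $g(x_A,\lambda_{\rm in})$. Here $\lambda'$ collects the sources $\lambda'_F$ of $G'$ with $F\cap U\neq\emptyset$.

Now equip the graft with the following independent sources:

- the sources $\lambda_{\rm out}$, on their original faces;
- each $\lambda'_F$, on the face $(F\cap U)\cup\partial$;
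- a table $\rho$, on the face $\partial$. Its entry $\rho(x_A,u)$ is a sample of $\lambda_{\rm in}$ conditioned on $g(x_A,\lambda_{\rm in})=u$, whenever that event has positive probability.

The nodes of $U$ output $g'(x_A,\lambda')$. Every node of $\partial$ can compute $\tilde\lambda=\rho(x_A,g'(x_A,\lambda'))$. The nodes outside $U$ use their equations from $G$, with $\tilde\lambda$ in place of $\lambda_{\rm in}$. (If $\partial$ is empty, no node reads $\rho$.)

For each $x$, the variable $\tilde\lambda$ has the distribution of $\lambda_{\rm in}$, is independent of $\lambda_{\rm out}$, and satisfies $g(x_A,\tilde\lambda)=g'(x_A,\lambda')$. Hence the outputs have distribution $P(\cdot|x)$. ∎

## 4 Implication among causal structures under the Observe&Do probing scheme

Repeated grafts can be organized into a recursive test. Fix $\mathcal F$ and $H$, and put
$$I(U)=\bigcap_{G\in\mathcal F}\mathrm{pa}_G(U).$$
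In the next definition, $U$ is the set of outputs that remain to be explained, and $N$ is the set of nodes that must receive every source used to explain them.

**Definition 5 (Reducible pair).** Let $U\neq\emptyset$ and $N$ be disjoint subsets of $V$. By recursion on $|U|$, the pair $(U,N)$ is *reducible* if there are $G\in\mathcal F$ and $B\subseteq U$ with the following properties. Every component $C$ of $U\setminus B$ in $G$ is a proper subset of $U$, and, writing $B_C=B\cap\partial_GC$:

- **(R1)** $F\cup N$ is a face of $H$ for every nonempty face $F\subseteq B$ of $G$;
- **(R2)** $I(U)\cap\mathrm{pa}_G(j)\subseteq\mathrm{pa}_H(j)$ for all $j\in B$, and $I(U)\cap\mathrm{pa}_G(C)\subseteq\mathrm{pa}_H(j)$ for all components $C$ and all $j\in B_C$;
- **(R3)** $(C,N\cup B_C)$ is reducible for every component $C$.

The recursion ends when $B=U$. Induction on $|U|$, using (R1) and (R3), shows that
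$$(U,N)\text{ reducible}\ \Longrightarrow\ N\cup\{j\}\text{ is a face of }H\text{ for every }j\in U.\tag{1}$$

**Lemma 3.** If $(V,\emptyset)$ is reducible, then $H$ structurally dominates a member of $\mathrm{cl}(\mathcal F)$.

*Proof.* See Appendix A. ∎

We can now state the main result.

**Theorem 1.** Let $\mathcal F$ be a nonempty set of mDAGs on $V$. There is a data set $P_{\mathcal F}$, realized by every member of $\mathcal F$, such that the following are equivalent for every mDAG $H$:

1. $\mathcal F$ implies $H$;
2. $H$ realizes $P_{\mathcal F}$;
3. the pair $(V,\emptyset)$ is reducible;
4. $H$ structurally dominates a member of $\mathrm{cl}(\mathcal F)$.

*Proof.* Section 5 constructs $P_{\mathcal F}$. Lemma 4 shows that every member of $\mathcal F$ realizes it, which gives $1\Rightarrow2$. Lemma 7 gives $2\Rightarrow3$, Lemma 3 gives $3\Rightarrow4$, and Lemma 2 gives $4\Rightarrow1$. ∎

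**Corollary 1.** A nonempty set $\mathcal F$ of mDAGs is the verdict of some data set if and only if it contains every mDAG that structurally dominates a member of $\mathrm{cl}(\mathcal F)$.

*Proof.* The condition is necessary by Lemma 2. If it holds, then $\mathcal F$ is the verdict of $P_{\mathcal F}$. ∎

## 5 A data set that refutes everything not implied

Each node will output uniformly random strings, together with bits for a collection of parity tests. Each $G\in\mathcal F$ produces the strings in its own way: a node encrypts everything it knows with one-time pads that it shares with its neighbours.

Now suppose that $H$ reproduces the data. If the knowledge that $G$ attributes to a node depends on something that the node cannot see in $H$, then its pads must depend on everything that its knowledge does. This dependence spreads from neighbour to neighbour. The parity tests force the spreading to stop somewhere, and the nodes at which it stops form the set $B$ of Definition 5.

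### 5.1 Construction

Set
$$r=n+2^n,\quad \tau=n2^n|\mathcal F|,\quad T=\tau r+1,\quad q=(T+1)(n+\tau+2^n\tau),\quad M=M(r,q),$$
and choose $d$ with $2^d>qM^{2r}$.

We describe the data for inputs $x_j\in\{1,\dots,M\}$. The state space of $j$ will be its set of possible outputs, which has more than $M$ elements. We label $M$ of these elements $1,\dots,M$ and treat any other imposed value as $1$.

**Strings.** For each round $t=1,\dots,T$, node $j$ outputs a string $z_j^t$. It has one block $z^t_{U,F,j}\in\mathbb F_2^{d_t}$ for each pair of sets with $j\in F\subseteq U\subseteq V$. For every $x$, all blocks are independent and uniform. The lengths $d_t$ are fixed below.

**Views and pads.** For $G\in\mathcal F$ and $j\in F\subseteq U$, define the *views* $w$ and the *pads* $\mu$ as the following functions of $(x,z)$:
$$
\begin{aligned}
w^0_{G,U,j}&=x_{I(U)\cap\mathrm{pa}_G(j)},\\
\mu^t_{G,U,F,j}&=z^t_{U,F,j}+e_t\big(w^{t-1}_{G,U,j}\big),\\
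w^t_{G,U,j}&=\Big(w^{t-1}_{G,U,j},\ z^t_j,\ \big(\mu^t_{G,U,F',k}: F'\text{ a face of }G,\ j,k\in F'\subseteq U\big)\Big).
\end{aligned}\tag{2}
$$
The map $e_t$ sends the finitely many possible values of the views of round $t-1$ to distinct standard basis vectors of $\mathbb F_2^{d_t}$. We choose $d_t\ge d$ large enough for this, one round at a time.

The *context* of $U$ at round $t$ is
$$c^t_U=\big(x_{I(U)},\,(z_j^{t'})_{j\in U,\ t'\le t}\big).$$
By (2) and the inclusion $I(U)\subseteq\mathrm{pa}_G(U)$, for each $G\in\mathcal F$,
$$c_U^t\ \text{ and }\ (w^t_{G,U,j})_{j\in U}\ \text{ determine each other.}\tag{3}$$
Each pad $\mu^t_{G,U,F,j}$ is also a function of $c_U^t$.

**Tests.** Call a nonempty set $U$ *linked* if it is connected in every $G\in\mathcal F$. A *test* is a tuple $(U,t,\Sigma,\sigma_0)$ such that:

- $U$ is linked and $1\le t\le T$;
- $\Sigma$ is a set of values of $c^t_U$, and $\sigma_0\in\Sigma$;
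- for every $G\in\mathcal F$ and all $j,k\in U$ adjacent in $G$, the pad $\mu^t_{G,U,\{j,k\},j}$ is injective on $\Sigma$.

For each test, every $j\in U$ outputs one more bit $b_j$. Given $(x,z)$, the bits of different tests are independent. If $c_U^t\notin\Sigma$, the bits of the test are uniform on $\mathbb F_2^U$. If $c^t_U\in\Sigma$, they are uniform subject to
$$\sum_{j\in U}b_j=\mathbf 1[c^t_U=\sigma_0]\pmod 2.\tag{4}$$
There are finitely many tests. The strings and the bits together define $P_{\mathcal F}$.

**Lemma 4.** Every $G\in\mathcal F$ realizes $P_{\mathcal F}$.

*Proof.* Draw all the pads $\mu^t_{G,U,F,j}$ of this $G$ independently and uniformly. Put such a pad in the source on $F$ if $F$ is a face of $G$, and in the source on $\{j\}$ otherwise. Node $j$ can then solve (2), round by round, for its own strings and views. It uses only its sources and its parents in $G$. Each block is shifted by a fresh pad, so the blocks are independent and uniform for every $x$.

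For each test, take a rooted spanning tree of $U$ in $G$, and put a fresh uniform bit on each tree edge. Let $m_j$ be the sum of the bits on the edges at $j$. As in Chaum's protocol [11], the vector $(m_j)_{j\in U}$ is uniform among the vectors of sum zero.

The view $w^t_{G,U,j}$ is injective on $\Sigma$. For $|U|=1$ this follows from (3), and otherwise the view contains a pad that is injective on $\Sigma$. Say that $j$ *accepts* if its view equals its view under some $\sigma_j\in\Sigma$, which is then unique. An accepting node outputs $m_j$, except that an accepting root adds $\mathbf 1[\sigma_j=\sigma_0]$. Any other node outputs a fresh private uniform bit.

If $c_U^t\in\Sigma$, then all nodes accept with $\sigma_j=c^t_U$, and the bits are uniform subject to (4).

Conversely, suppose that all nodes accept. For each tree edge $\{j,k\}$, the pad $\mu^t_{G,U,\{j,k\},j}$ occurs in both views, so $\sigma_j=\sigma_k$. Thus all the $\sigma_j$ coincide, and by (3) they equal $c^t_U$. Consequently, if $c^t_U\notin\Sigma$, some node does not accept. Every proper subfamily of $(m_j)$ is jointly uniform, so in that case the bits are uniform on $\mathbb F_2^U$. ∎

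### 5.2 From a realization to a reduction

For the rest of this section, fix an $H$ and a realization of $P_{\mathcal F}$ by $H$. A *direction* is an input node $a^\sharp$ or a nonempty face of $H$. The set $\Delta$ of directions has at most $r$ elements. The directions that node $j$ sees in $H$ form the set
$$S(j)=\{a^\sharp:a\in\mathrm{pa}_H(j)\}\cup\{F\text{ a face of }H: j\in F\}.$$

As in the inflation technique [12], draw $M$ independent copies of each source. A point $s\in\{1,\dots,M\}^\Delta$ specifies a run of the model: set $x_a=s_{a^\sharp}$, and use copy number $s_F$ of the source on $F$. The output of $j$ depends only on the coordinates in $S(j)$. With probability one, every run lies in the support of $P_{\mathcal F}(\cdot|x)$.

Two points that differ in every face coordinate give independent runs. In each run, each pad is uniform on at least $2^d$ values. There are at most $q$ pads and at most $M^{2r}$ pairs of points. By the union bound, we can fix the copies so that all runs lie in the support and every pad takes different values at any two such points.

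There are at most $q$ strings, views and pads in total. By Lemma 1, they are all canonical on a subproduct of side two, which we call the *cube*. From now on all functions are restricted to the cube. The inputs, and hence the contexts, are canonical too. Comparing two corners that differ in exactly the face coordinates shows that
$$\mathrm{dep}(\mu)\text{ contains a face of }H,\text{ for every pad }\mu.\tag{5}$$

The sets $\mathrm{dep}(w^t_{G,U,j})$ are nondecreasing in $t$. For each $t$, their sizes sum to at most $\tau r<T$. Hence there is a round $t\in\{1,\dots,T\}$ at which none of them grows. Fix this $t$ and write
$$W_{G,U}(j)=\mathrm{dep}(w^{t-1}_{G,U,j})=\mathrm{dep}(w^t_{G,U,j}),\qquad J(U)=\mathrm{dep}(c^t_U).$$
By (3),
$$J(U)=\bigcup_{j\in U}W_{G,U}(j)\quad\text{for every }G\in\mathcal F.\tag{6}$$

**Lemma 5.** Suppose that $W_{G,U}(j)\not\subseteq S(j)$. Then $W_{G,U}(j)\subseteq\mathrm{dep}(\mu^t_{G,U,F,j})$ whenever $j\in F\subseteq U$. In particular, $W_{G,U}(j)\subseteq W_{G,U}(k)$ for every $k\in U$ adjacent to $j$ in $G$.

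*Proof.* Abbreviate the second line of (2) as $e_t(w)=z+\mu$. Choose $\alpha\in W_{G,U}(j)\setminus S(j)$. The block $z$ is an output of $j$, so it is constant along $\alpha$. Suppose that some $\beta\in W_{G,U}(j)$ lies outside $\mathrm{dep}(\mu)$, so that $\mu$ is constant along $\beta$.

If $\beta=\alpha$, then $z+\mu$ is constant along $\alpha$ while $w$ is not, which is impossible.

If $\beta\ne\alpha$, sum the equation over a square of the cube in the directions $\alpha$ and $\beta$. Both $z$ and $\mu$ sum to zero. But $w$ is canonical and takes four distinct values on the square, so the left side is a sum of four distinct basis vectors. This is again impossible.

The last assertion holds because $\mu^t_{G,U,\{j,k\},j}$ is part of $w^t_{G,U,k}$. ∎

The next step is a parity argument of the kind that shows the Popescu–Rohrlich box to be nonlocal [13].

**Lemma 6.** If $U$ is linked, then $W_{G,U}(j)\subseteq S(j)$ for some $G\in\mathcal F$ and some $j\in U$.

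*Proof.* Suppose not. Then Lemma 5 applies to every $G$ and every $j\in U$. By connectedness and (6), all the sets $W_{G,U}(j)$ equal $J(U)$. Lemma 5 also gives $J(U)\subseteq\mathrm{dep}(\mu^t_{G,U,F,j})$ for all $G$, $F$ and $j$.

Let $\Sigma$ be the set of values of $c^t_U$ on the cube. Distinct elements of $\Sigma$ come from corners that differ on $J(U)$, so all these pads are injective on $\Sigma$. Thus $(U,t,\Sigma,\sigma_0)$ is a test for any $\sigma_0\in\Sigma$.

Fix the coordinates outside $J(U)$. The context maps the resulting subcube bijectively onto $\Sigma$. Summing (4) over this subcube gives $1$ on the right. For each $j\in U$, the set $J(U)=W_{G,U}(j)$ contains a direction outside $S(j)$, and $b_j$ is constant along that direction. So each $b_j$ sums to $0$, a contradiction. ∎

**Lemma 7.** Let $U\neq\emptyset$ and $N$ be disjoint, and suppose that every face in $J(U)$ contains $N$. Then $(U,N)$ is reducible. In particular, $(V,\emptyset)$ is reducible.

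*Proof.* We use induction on $|U|$. For $C\subseteq U$ we have $I(C)\subseteq I(U)$, and therefore $J(C)\subseteq J(U)$.

If $U$ is not linked, choose a $G\in\mathcal F$ in which it is disconnected, and take $B=\emptyset$. Conditions (R1) and (R2) are vacuous, and (R3) holds by induction.

If $U$ is linked, take $G$ from Lemma 6, write $W=W_{G,U}$, and let
$$B=\{j\in U: W(j)\subseteq S(j)\}\neq\emptyset.$$
Let $C$ be a component of $U\setminus B$. Lemma 5 applies to each of its nodes. Hence $W$ takes a single value $W_C$ on $C$, and
$$W_C\subseteq W(j)\subseteq S(j)\quad\text{for all }j\in B_C.\tag{7}$$

*(R1).* Let $F\subseteq B$ be a nonempty face of $G$, and let $j\in F$. By (5), some face $F'$ of $H$ lies in $\mathrm{dep}(\mu^t_{G,U,F,j})$. This pad belongs to the view of every $k\in F$, so $F'\in W(k)\subseteq S(k)$. Thus $F\subseteq F'$. Also $F'\in J(U)$ by (6), so $N\subseteq F'$. Therefore $F\cup N$ is a face of $H$.

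*(R2).* For every $k\in U$, the set $W(k)$ contains $a^\sharp$ for all $a\in I(U)\cap\mathrm{pa}_G(k)$. The first inclusion in (R2) now follows from the definition of $B$, and the second follows from (7).

*(R3).* A face in $J(C)$ lies in $\mathrm{dep}(z_k^{t'})$ for some $k\in C$ and $t'\le t$. It therefore lies in $W_C$, so it contains $B_C$ by (7). It also lies in $J(U)$, so it contains $N$. By induction, $(C,N\cup B_C)$ is reducible. ∎

## 6 Examples with one or two premises

**One premise.** Definition 4 is monotone in both structures, and $G[U\leftarrow G]\succeq G$. Hence every member of $\mathrm{cl}(\{G\})$ structurally dominates $G$. For $\mathcal F=\{G\}$, Theorem 1 thus returns the characterization of Observe&Do dominance in Ref. [1].

**Two premises on four nodes.** Consider mDAGs without directed edges on $\{a,b,c,d\}$. Let $G$ be the path with facets $ab,bc,cd$, and let $G'$ be the complementary path with facets $bd,da,ac$. They have no confounder in common. Nevertheless they do not imply the confounder-free mDAG, since both realize four uniform bits of even parity.

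The boundary of $\{a,c\}$ in $G'$ is $\{d\}$, and $a,c$ are not adjacent in $G$. So $G'[\{a,c\}\leftarrow G]$ is the star with facets $ad,bd,cd$. By symmetry, the two paths imply all four stars, although no star structurally dominates either path.

Now let $H$ be the cycle with facets $ab,bd,dc,ca$. It requires $y_a$ to be independent of $y_d$, and $y_b$ of $y_c$. The two paths guarantee both, yet they do not imply $H$.

To see this, try to reduce $(V,\emptyset)$ using $G$. Since $bc$ is not a face of $H$, (R1) and (1) exclude $b$ and $c$ from $B$. As $G$ is connected, $B$ must then contain $a$ or $d$. Applying (1) to the component containing $b$ and $c$ makes $ad$ a face of $H$, which it is not. The same argument applies to $G'$ with the two pairs exchanged.

## 7 Pairwise-confounded and directed-edge-free mDAGs

Call an mDAG *pairwise-confounded* if every pair of nodes is a face. Once the directed structure $D$ is fixed, such mDAGs differ only in their common causes of three or more nodes.

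The example in the introduction relied on exact independences, so one might suspect that ambiguous verdicts need fine-tuning. To address this, fix the state spaces. Let $\mathcal A_D$ be the affine space of normalized real tables $Q(y|x)$ whose marginal on each $U$ depends on $x$ only through $x_{\mathrm{pa}_D(U)}$. It contains all data realized by mDAGs with directed structure $D$.

**Theorem 2.** Let $\mathcal F$ be any nonempty set of pairwise-confounded mDAGs with directed structure $D$. The verdict of $P_{\mathcal F}$ consists exactly of the mDAGs that structurally dominate a member of $\mathcal F$. For the same state spaces, the data sets with this verdict include a nonempty open subset of $\mathcal A_D$.

*Proof.* Suppose that $L\succeq G$ and $L'\succeq G'$ with $G,G'\in\mathcal F$. Then $\partial_LU=V\setminus U$ for every nonempty $U$. So every face $F$ of $G'$ lies in $(F\cap U)\cup\partial_LU$, and is a face of $L[U\leftarrow L']$. The graft also retains every edge of $D$. Hence $L[U\leftarrow L']\succeq G'$.

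It follows that every member of $\mathrm{cl}(\mathcal F)$ structurally dominates a member of $\mathcal F$. The first claim now follows from Theorem 1. The second is proved in Appendix B. ∎

Within this class, then, any satisfiable monotone condition on the higher-order confounders can be exactly what an experiment establishes. This parallels the existence of secret-sharing schemes for all monotone access structures [14].

For a count, let $n\ge6$ and $m=\binom{n}{\lfloor n/2\rfloor}$. Take the complexes consisting of all sets of size less than $\lfloor n/2\rfloor$ and exactly $\lfloor m/2\rfloor$ sets of size $\lfloor n/2\rfloor$. They form an antichain with at least $2^m/(m+1)$ elements. Every nonempty subset of this antichain is the set of minimal explanations for an open set of data.

We turn to mDAGs without directed edges, whose data do not depend on $x$. For such data and disjoint nonempty $A,B$, independence of $y_A$ and $y_B$ is the same as realizability by the complex with facets $V\setminus A$ and $V\setminus B$. Implication among these statements is decidable in polynomial time [7]. General complexes behave differently.

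**Theorem 3.** Given $\mathcal F$ and $H$ by their lists of directed edges and facets, deciding whether $\mathcal F$ implies $H$ is NP-complete. It remains so when there are no directed edges.

*Proof.* The sets $U$ that occur in a reduction of $(V,\emptyset)$ are distinct, and any two are nested or disjoint. There are thus at most $2n-1$ of them. The choices of $G$ and $B$ for these sets form a certificate. It can be checked in polynomial time, because (R1) need only be tested on the nonempty intersections of $B$ with facets of $G$. Hardness is proved in Appendix C. ∎

## 8 Conclusion

An informationally complete experiment need not single out a least mDAG. What it determines is a verdict, and Corollary 1 describes all the nonempty ones. Structural dominance and grafting are the only constraints on them.

Three questions remain open. First, the state spaces in Section 5 are extremely large. Grafts are sound at every fixed cardinality, but we have not determined which further implications hold when, for instance, all variables are binary.

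Second, Ref. [1] shows that weaker probing schemes induce the same dominance order as Observe&Do. We do not know whether they admit the same verdicts, since two structures can agree on the data of a weaker scheme without agreeing on any full table $P(y|x)$.

Third, the proof of Lemma 2 copies sources to the boundary of $U$. Quantum sources cannot be copied, so the corresponding rules for quantum latent nodes may be different.

## Appendix A: Proof of Lemma 3

We show by induction on $|U|$ that, if $(U,N)$ is reducible, some $L\in\mathrm{cl}(\mathcal F)$ satisfies:

- **(a)** $\mathrm{pa}_L(j)\subseteq\mathrm{pa}_H(j)$ for all $j\in U$;
- **(b)** $F\cup N$ is a face of $H$ for every nonempty face $F\subseteq U$ of $L$.

For $(V,\emptyset)$, this says that $H\succeq L$.

Take $G$ and $B$ from Definition 5. Starting from $L=G$, replace $L$ by $G'[U\leftarrow L]$ for each $G'\in\mathcal F$ in turn. The result $L_0$ has the same faces inside $U$ as $G$, and $\mathrm{pa}_{L_0}(j)=I(U)\cap\mathrm{pa}_G(j)$ for $j\in U$.

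Let $C_1,\dots,C_p$ be the components of $U\setminus B$. Let $L^{(i)}$ be given by the induction hypothesis for $(C_i,N\cup B_{C_i})$, and put $L_i=L_{i-1}[C_i\leftarrow L^{(i)}]$. By induction on $i$, the faces of $L_i$ inside $U$ are of two kinds:

- faces of $G$ that avoid $C_1,\dots,C_i$;
- subsets of $F\cup B_{C_h}$, where $h\le i$ and $F\subseteq C_h$ is a nonempty face of $L^{(h)}$.

Indeed, this description for $L_{i-1}$ gives $U\cap\partial_{L_{i-1}}C_i=B_{C_i}$, and Definition 4 then gives the description for $L_i$. In particular, within $U$, step $i$ changes parent sets only on $C_i\cup B_{C_i}$.

Take $L=L_p$. Faces of the first kind lie in $B$ and satisfy (b) by (R1). Faces of the second kind satisfy (b) by the choice of $L^{(h)}$.

A node $j\in C_i$ has $\mathrm{pa}_L(j)\subseteq\mathrm{pa}_{L^{(i)}}(j)\subseteq\mathrm{pa}_H(j)$. A node $j\in B$ has
$$\mathrm{pa}_L(j)=I(U)\cap\Big(\mathrm{pa}_G(j)\cup\bigcup_{i:\,j\in B_{C_i}}\mathrm{pa}_G(C_i)\Big),$$
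which lies in $\mathrm{pa}_H(j)$ by (R2). This proves (a). ∎

## Appendix B: Proof of the second claim of Theorem 2

Write $P=P_{\mathcal F}$ and fix its state spaces.

**Step 1: refuted mDAGs remain refuted near $P$.** The data realized by any mDAG form a closed set. Indeed, as in Ref. [15], Carathéodory's theorem applied to one source at a time bounds the cardinalities of the sources. The set is then a finite union of continuous images of compact sets. Since there are finitely many mDAGs, $P$ has an open neighbourhood $O\subseteq\mathcal A_D$ in which nothing is realized by an mDAG outside the verdict of $P$.

**Step 2: pairwise sources realize an open set.** Let $G_0$ have directed structure $D$ and, as faces, all sets of size at most two. We show that $G_0$ realizes an open neighbourhood $O_0\subseteq\mathcal A_D$ of the uniform table $u$. The argument is a direct version, for this case, of Evans's perturbation of the uniform distribution [16].

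The linear space $\mathcal A_D-u$ is spanned by the products
$$\phi=\prod_{j\in S}\phi_j(x_{\mathrm{pa}_D(j)},y_j),\qquad S\ne\emptyset,\quad \sum_{y_j}\phi_j=0,\quad|\phi_j|\le1.$$
To see this, split an element of the space into parts indexed by $S$, where part $S$ depends on $y$ only through $y_S$ and has mean zero in each $y_j$ with $j\in S$. Part $S$ is determined by the marginal on $S$, so it depends on $x$ only through $x_{\mathrm{pa}_D(S)}$. Finally, the indicator of a value of $x_{\mathrm{pa}_D(S)}$ is a product of indicators of values of the $x_{\mathrm{pa}_D(j)}$. Choose a basis $\phi^1,\dots,\phi^p$ of such products, with node sets $S_1,\dots,S_p$.

For $|\theta_i|\le1$, the mDAG $G_0$ realizes $u(1+\theta_i\phi^i)$. First absorb $\theta_i$ into one factor. Sources along a path through $S_i$ give its nodes signs $\eta_j$ that are uniform subject to $\prod_j\eta_j=1$. Node $j\in S_i$ outputs $y_j$ with probability proportional to $1+\eta_j\phi^i_j$, and the other nodes output uniform values. Averaging over the signs gives the stated table.

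Run these $p$ models independently, and let each node privately choose, uniformly, which model's output to report. The resulting table is polynomial in $\theta$ and equals
$$u\Big(1+\sum_i p^{-|S_i|}\theta_i\phi^i\Big)+O(\|\theta\|^2).$$
The inverse function theorem now gives $O_0$.

**Step 3: moving the open set towards $P$.** For $0<\varepsilon<1$, define an affine map from $\mathcal A_D$ to itself by
$$(R_\varepsilon Q)(y|x)=\sum_{S\subseteq V}\varepsilon^{|S|}(1-\varepsilon)^{n-|S|}\,Q(y_S|x)\,P(y_{V\setminus S}|x).$$
If $Q\ne Q'$, choose a minimal set $A$ on which their marginals differ. The marginals of $R_\varepsilon Q$ and $R_\varepsilon Q'$ on $A$ differ by $\varepsilon^{|A|}$ times that difference. So $R_\varepsilon$ is injective, and $R_\varepsilon O_0$ is open.

Every $G\in\mathcal F$ realizes $R_\varepsilon Q$ for $Q\in O_0$. Since $G\succeq G_0$, it can run models of $P$ and $Q$ independently, with each node privately selecting the second with probability $\varepsilon$.

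As $\varepsilon\to0$, we have $R_\varepsilon u\to P$. For small $\varepsilon$, the open set $O\cap R_\varepsilon O_0$ is therefore nonempty, and each of its elements has the same verdict as $P$. ∎

## Appendix C: Proof of hardness in Theorem 3

We reduce from satisfiability. Take a formula in conjunctive normal form with at least two clauses, none of them empty. Let $\Lambda$ contain both literals of every variable, let $K$ be the set of clauses, and put $V=\Lambda\sqcup K$. Write $\bar\ell$ for the negation of $\ell$. No mDAG below has directed edges.

The family $\mathcal F$ consists of:

- $G_*$, with facets $\Lambda\cup\{\kappa\}$ for $\kappa\in K$;
- $G_\ell$ for each $\ell\in\Lambda$, with facets $\{\ell,\bar\ell\}$ and $V\setminus\{\ell\}$.

The facets of $H$ are $\Lambda$ and the sets $(\Lambda\setminus\{\bar\ell\})\cup\{\kappa\}$, where $\ell$ is a literal of the clause $\kappa$. No face of $H$ contains two clauses. For $A\subseteq\Lambda$, the set $A\cup\{\kappa\}$ is a face of $H$ exactly when $\bar\ell\notin A$ for some literal $\ell$ of $\kappa$.

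**If the formula is satisfiable, then $\mathcal F$ implies $H$.** Let $A$ be the set of true literals in a satisfying assignment, and let $P$ be realized by all of $\mathcal F$. By $G_\ell$, the output of a false literal $\ell$ is independent of the tuple of all other outputs outside $A$. By $G_*$, the outputs of the clauses are mutually independent. So all outputs outside $A$ are mutually independent.

For each $v\notin A$, generate $y_v$ by a source on $A\cup\{v\}$, which is a face of $H$. The nodes of $A$ see all these values. They use a common source to sample $y_A$ from its conditional distribution. Thus $H$ realizes $P$.

**If $\mathcal F$ implies $H$, then the formula is satisfiable.** By Theorem 1, $(V,\emptyset)$ is reducible. Follow its reduction for as long as some component contains all of $K$. Along this branch, each pair $(U,N)$ has the following property: every variable has both its literals in $U$, or has a literal in $N$.

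To check this, consider a step to a component $C\supseteq K$, and a variable with both literals in $U$ but not both in $C$. Any node of $U\setminus C$ adjacent to a node of $C$ lies in $B_C$. Every literal is adjacent to the clauses, except for $\ell$ in $G_\ell$. If that exceptional $\ell$ is the only literal of the variable outside $C$, then it is adjacent to $\bar\ell\in C$. In all cases, a literal of the variable enters $B_C$.

The branch ends at a pair $(U,N)$ with $K\subseteq U$, reduced by some $G$ and $B$ for which no component contains $K$. Since no face of $H$ contains two clauses, (R1) and (1) forbid two configurations:

- **(i)** two adjacent clauses that both lie in $B$;
- **(ii)** two clauses in $C\cup B_C$, for a component $C$, with at least one of them in $B_C$.

If $G=G_\ell$, the clauses are pairwise adjacent. Some clause must then lie in $B$, and together with any other clause it gives (i) or (ii). Hence $G=G_*$.

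In $G_*$, a literal is adjacent to every other node. If $U\setminus B$ contained a literal, it would therefore be a single component $C$ with $B_C=B$. As $K\not\subseteq C$, this would give (ii). Hence $U\cap\Lambda\subseteq B$.

Put $A=N\cup(U\cap\Lambda)$. This is a set of literals, and it contains at least one literal of every variable. For each clause $\kappa$, the set $A\cup\{\kappa\}$ is a face of $H$. This follows from (R1) if $\kappa\in B$, and otherwise from (1) applied to the component $\{\kappa\}$.

Choose an assignment whose true literals all lie in $A$. Each clause has a literal $\ell$ with $\bar\ell\notin A$, so $\bar\ell$ is false and $\ell$ is true. The assignment satisfies the formula. ∎
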